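# Sharp Thresholds for Clustering Amid Background Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much background noise can be tolerated when recovering $k$ clusters of radius $r$ and size at least $n$ whose centers are at least $\nu$ apart. We give a polynomial-time robustifying paradigm that recovers the clusters exactly if $\nu>4r$ and no two $r$-balls together hold $n$ noise points, or if $\nu>6r$ and no single $r$-ball does. The clusters may be arbitrarily unbalanced, and the noise may outnumber them. We prove that these thresholds are optimal among all algorithms, and that in Euclidean space the threshold $6r$ becomes exactly $2r(1+2\cos\frac{2\pi}{3k})$. This improves the main robustness theorem of Ben-David and Haghtalab (2014). We also show that their truncation paradigm cannot achieve these guarantees.

## 1. Introduction

A dataset often consists of a few cohesive groups together with many points that belong to none of them. A noise-robust algorithm should find the groups anyway. Ben-David & Haghtalab (2014), henceforth BH, proposed truncating the distances in a centroid-based objective and placing far points in a garbage cluster. Their main theorem (their Theorem 3) concerns $k$ balls of radius $r$. It requires a separation above $6r$ that grows without bound with the imbalance of the clusters. It also requires the entire noise set to be only a fraction of the size $n$ of the smallest cluster.

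Which of these requirements belong to the problem, and which to the method? We answer this question. The table gives the exact threshold, as a multiple of $n$, below which noise can be tolerated.

| Separation | Noise in one $r$-ball | Noise in two $r$-balls, or in total |
|---|---|---|
| $\nu\le 4r$ | $0$ | $0$ |
| $4r<\nu\le\nu^*$ | $1/2$ | $1$ |
| $\nu>\nu^*$ | $1$ | $1$ |

Here $\nu^*=6r$ for general metrics, and $\nu^*=2r(1+2\cos\frac{2\pi}{3k})$ in every Euclidean space of dimension at least two. Imbalance plays no role.

In Section 4, we introduce a paradigm based on local search and voting. Section 5 recalls the robustness measures of BH. In Section 6, we prove that the paradigm attains the metric thresholds in polynomial time, with distance and cost guarantees that do not grow with $\nu$. We then treat clusters without centers, and Euclidean space. Section 7 gives matching lower bounds and shows that a new paradigm is needed, since truncation can fail at every separation below $8r$. That example also shows that a lemma of BH needs an additional hypothesis. Section 8 compares the two paradigms.

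## 2. Related Work

The closest work after BH is that of Kushagra et al. (2016), who introduced the idea of bounding the noise per ball. They handle separation above $4r$ with fewer than $n/2$ noise points per ball. They also prove impossibility results in which the constants $4$ and $6$ appear, the latter for noise that need not be sparse. Their algorithm receives $n$ and returns a hierarchy. Ours, like that of BH, receives $k$ and a scale and returns one clustering. Our two-ball condition is strictly weaker than their noise condition, and we find the exact separation at which their constant $1/2$ can be replaced by $1$.

Kushagra et al. (2017) analyze convex relaxations of truncated $k$-means. Their distribution-free guarantees need either separation of order $r\sqrt k$, or noise that stays far from the clusters. Li & Cao (2026) study how recovery by centroid objectives depends on imbalance. Jiang & Zhou (2026) approximate the robust $k$-means cost when every cluster exceeds the total noise by a constant factor. Balcan et al. (2008; 2014) build hierarchies under weaker separation notions than ours, when clusters exceed the total noise by a sufficiently large constant factor.

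We use several known ideas. The greedy choice of heavy balls follows Charikar et al. (2001), and multi-swap local search is standard (Arya et al., 2004). Comparing points through their neighborhoods appears in Bansal et al. (2004) and Balcan et al. (2014). Our Euclidean argument uses a discrete Wirtinger-type inequality (cf. Fan et al., 1955). All statements we need are proved below.

## 3. Preliminaries

Let $(E,d)$ be a metric space, $\mathcal X$ a finite dataset in $E$ with repeated points allowed, $k\ge2$, and $r>0$. Let $F$ be a known set of candidate centers with $\mathcal X\subseteq F\subseteq E$. A *ball* is a set $S_c=\{x\in\mathcal X: d(x,c)\le r\}$ with $c\in F$.

A *$\nu$-structure* $\mathcal B$ consists of disjoint nonempty clusters $B_1,\dots,B_k\subseteq\mathcal X$ and centers $b_i\in F$, such that $B_i\subseteq S_{b_i}$ and $d(b_i,b_j)\ge\nu$ for $i\ne j$. BH measure the radius of a set from one of its own points, in which case $F=\mathcal X$ suffices. For arbitrary centers one may take $F=E$. Statements about running time assume that $F$ is finite.

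Write $\mathcal I=\bigcup_iB_i$, $N=\mathcal X\setminus\mathcal I$, $n=\min_i|B_i|$, and $m=|N|$. Let $m_j$ be the largest number of noise points in a union of $j$ balls. Then $m_1\le m_2\le\min\{2m_1,m\}$.

A set is *pure* if it meets at most one $B_i$. If $\nu>4r$, two points of $\mathcal I$ lie in the same cluster exactly when their distance is at most $2r$. In particular, every ball is then pure.

A clustering $C_1,\dots,C_{k+1}$ of $\mathcal X$, with a possibly empty garbage cluster $C_{k+1}$, *recovers* $\mathcal B$ if $C_i\cap\mathcal I=B_i$ for all $i\le k$, after reordering $C_1,\dots,C_k$.

Let $g:[0,\infty)\to[0,\infty)$ be continuous, strictly increasing and unbounded. The cost of a cluster is $\Lambda(C)=\min_{\mu\in E}\sum_{x\in C}g(d(x,\mu))$, and costs add over clusters. The *$(k,g)$-centroid algorithm* $\mathcal A$ returns a $k$-clustering of minimum cost. As in BH, minima are assumed to be attained.

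## 4. Robustifying Paradigms

The *$\delta$-Truncated paradigm* $RT_\delta(\mathcal A)$ of BH chooses $k$ centers minimizing $\sum_x g(\min\{\delta,\min_i d(x,\mu_i)\})$. A point joins its closest center if that center is at distance less than $\delta$, and is garbage otherwise.

Our paradigm uses coverage instead. Given a family $\mathcal F$ of subsets of $\mathcal X$, a $k$-tuple of its members, with repeats allowed, is *locally optimal* if replacing at most two entries never enlarges its union. Such a tuple is reached after at most $|\mathcal X|$ improvements.

**Definition 1** (Voting Paradigm). The algorithm $RV_{r,\nu}(\mathcal A)$ has two steps.

1. *Labeling.* Partition $\mathcal X$ into $Q_1,\dots,Q_k$ as follows.
   - If $\nu\le6r$, find a locally optimal tuple of balls $S_1,\dots,S_k$, and let $P_i=S_i\setminus\bigcup_{j\ne i}S_j$. Put $x$ in the part $Q_i$ that maximizes
   $$v_i(x)=|\{y\in P_i:d(x,y)\le2r\}|\,/\,|P_i|.$$
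   - If $\nu>6r$, choose $c_1,\dots,c_k\in F$ in turn. Each maximizes $|S_c|$ among the candidates more than $4r$ from all earlier choices. Put $x$ in the part $Q_i$ that minimizes $d(x,c_i)$.
2. *Cleaning.* Call $c\in F$ *dominant for $Q_i$* if
$$|S_c\cap Q_i|>|(S_{c'}\setminus S_c)\cap Q_i|\quad\text{for all }c'\in F.$$
Let $C_i$ be the union of the sets $S_c\cap Q_i$ over dominant $c$, and let its center $\mu_i'$ be any dominant $c$. All remaining points are garbage.

Ties are broken arbitrarily, and the output is arbitrary if a step is undefined. The running time is polynomial in $|\mathcal X|$, $|F|$ and $k$. The algorithm needs neither $n$ nor the noise level. It takes only $k$ from $\mathcal A$, so one output serves all $g$ at once.

## 5. Measures of Robustness

We use the three measures of BH. Let $\mathcal A'$ be a robustified algorithm, and let $\mu(y)$ and $\mu'(y)$ be the centers of the clusters containing $y$ in $\mathcal A(\mathcal I)$ and $\mathcal A'(\mathcal X)$. The set $\mathcal I$ is:

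- *$0$-robust* if $\mathcal A'(\mathcal X)$ and $\mathcal A(\mathcal I)$ induce the same partition of $\mathcal I$;
- *$\alpha$-distance-robust* if $d(y,\mu'(y))\le d(y,\mu(y))+\alpha$ for all $y\in\mathcal I$;
- *$\beta$-cost-robust* if some clusters of $\mathcal A'(\mathcal X)$ together hold at least $|\mathcal I|$ points and cost at most $\Lambda(\mathcal A(\mathcal I))+\beta$.

Theorem 3 of BH assumes $\rho_1|\mathcal I|\le|B_i|\le\rho_2|\mathcal I|$, $\delta\ge\nu/2$, and
$$\nu>4r+2g^{-1}\!\Big(\tfrac{\rho_1+\rho_2}{\rho_1}g(r)\Big),\qquad m\,g(\delta)<|\mathcal I|\Big(\rho_1g(\tfrac\nu2-2r)-(\rho_1+\rho_2)g(r)\Big).\tag{1}$$
For $RT_\delta(\mathcal A)$, it asserts $0$-robustness, $g(\delta)m$-cost-robustness, and $\alpha_0$-distance-robustness, where
$$\alpha_0=\min\Big\{\tfrac\nu2,\ 2r+g^{-1}\big(g(\tfrac\nu2-2r)-\tfrac{\rho_2}{\rho_1}g(r)\big)\Big\}.$$

Recovering $\mathcal B$ gives $0$-robustness exactly when $\mathcal A(\mathcal I)=\mathcal B$. This is a property of the clean data alone. The next lemma gives a sufficient condition for it, by a refinement of the exchange argument of BH.

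**Lemma 1.** *Let $n'=\max_i|B_i|$. If $\nu\ge8r$ and $n\,g(\nu/2-r)>(n+n')g(r)$, then $\mathcal A(\mathcal I)=\mathcal B$.*

*Proof.* Put $L=\nu/2-r\ge3r$ and fix optimal centers. A center is *near* $B_i$ if its distance to $b_i$ is less than $\nu/2$. Each center is near at most one cluster, and is at distance at least $L$ from all points of the clusters it is not near.

Call $B_i$ *settled* if it has exactly one near center, and this center is at distance less than $r$ from some point of $B_i$. Every point of $B_i$ is then at distance less than $3r$ from this center, which is therefore its unique closest center.

Form a new solution by keeping the near center of each settled cluster and using $b_i$ for every other cluster. The cost of a settled cluster does not rise. Neither does that of an unsettled cluster with one near center, since its points were at distance at least $r$ from all centers. A cluster with no near center saves at least $n(g(L)-g(r))>n'g(r)$. A cluster with several near centers loses at most $n'g(r)$.

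There are only $k$ centers, so clusters with no near center are at least as numerous as clusters with several. By optimality, neither kind occurs, and no cluster's cost falls. Hence each point of an unsettled cluster is at distance exactly $r<L$ from its closest center, which must be the near one. So every $B_i$ is assigned to its own near center. □

## 6. Robustness of the Voting Paradigm

In this section, we prove recovery guarantees under three kinds of structure on $\mathcal I$.

### Separated Balls

**Theorem 1.** *Let $\mathcal B$ be a $\nu$-structure such that*

*(a) $\nu>4r$ and $m_2<n$, or*

*(b) $\nu>6r$ and $m_1<n$.*

*Then $RV_{r,\nu}(\mathcal A)$ recovers $\mathcal B$, and $\mathcal I$ is $3r$-distance-robust. If $\mathcal A(\mathcal I)=\mathcal B$, then $\mathcal I$ is also*

- *$0$-robust;*
- *$g(5r)\tilde m$-cost-robust, and $g(4r)\tilde m$-cost-robust when $g$ is convex.*

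*Here $\tilde m\le m$ is the number of noise points within $3r$ of some $b_i$.*

Note that neither condition bounds the total amount of noise. We need three lemmas. The first explains why two balls appear in (a).

**Lemma 2.** *Let $\mathcal F$ be a family of pure sets such that each $B_i$ lies in some $T_i\in\mathcal F$, and the union of any two members contains fewer than $n$ noise points. Let $S_1,\dots,S_k$ be locally optimal, and $P_i=S_i\setminus\bigcup_{j\ne i}S_j$. After reordering, $P_i\subseteq B_i\cup N$ and $|P_i|\ge|B_i|$ for all $i$.*

*Proof.* Suppose no entry meets $B_j$. Then either some entry meets no cluster, or two entries meet the same cluster $B_i$. In the first case, replace that entry by $T_j$. In the second, replace the two entries by $T_i$ and $T_j$. By purity, the union loses only noise points of the removed entries, and there are fewer than $n$ of these. It gains all of $B_j$. This contradicts local optimality.

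So every cluster is met, and by purity we may reorder so that $S_i\subseteq B_i\cup N$. Let $W=\bigcup_{j\ne i}S_j$, which is disjoint from $B_i$. The union has size $|W|+|P_i|$. Replacing $S_i$ by $T_i$ gives size at least $|W|+|B_i|$. Hence $|P_i|\ge|B_i|$. □

**Lemma 3.** *Under (a) or (b), the labeling step yields $Q_i\cap\mathcal I=B_i$ for all $i$, after reordering.*

*Proof.* Suppose $\nu\le6r$, so that (a) holds. Lemma 2 applies to the family of balls. Let $x\in B_i$ and $j\ne i$. The point $x$ is within $2r$ of every point of $P_i\cap B_i$ and of no point of $P_j\cap B_j$. The sets $P_i$ and $P_j$ are disjoint, and each lies in a ball. Therefore
$$v_i(x)-v_j(x)\ge1-\frac{|P_i\cap N|}{|P_i|}-\frac{|P_j\cap N|}{|P_j|}\ge1-\frac{m_2}{n}>0.\tag{2}$$

Suppose $\nu>6r$. Either condition gives $m_1<n$. If $S_c$ meets $B_i$, then $d(c,b_i)\le2r$. We show by induction that the chosen balls meet distinct clusters.

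Let $B_j$ be a cluster not yet met. Its center is at distance at least $\nu-2r>4r$ from every earlier choice, so it is eligible. The next ball therefore has at least $n>m_1$ points and meets some cluster. This cluster is new, because two balls meeting the same cluster have centers within $4r$.

Reorder so that $d(c_i,b_i)\le2r$. For $x\in B_i$ and $j\ne i$, we get $d(x,c_i)\le3r<\nu-3r\le d(x,c_j)$. □

**Lemma 4.** *Suppose $Q_i\cap\mathcal I=B_i$ and $m_1<n$. Then $b_i$ is dominant for $Q_i$. For every dominant $c$, the ball $S_c$ meets $B_i$, and*
$$|S_c\cap Q_i|>|B_i\setminus S_c|.\tag{3}$$

*Proof.* Each set $(S_{c'}\setminus S_{b_i})\cap Q_i$ consists of noise, so its size is at most $m_1<n\le|S_{b_i}\cap Q_i|$. Thus $b_i$ is dominant. Taking $c'=b_i$ in the definition gives (3). If $S_c$ missed $B_i$, then (3) would give $m_1>n$. □

*Proof of Theorem 1.* Lemmas 3 and 4 give $B_i\subseteq C_i\subseteq Q_i$, so $\mathcal B$ is recovered. Every dominant ball meets $B_i$. Hence all of $B_i$ is within $3r$ of $\mu_i'$, which proves distance-robustness, and all of $C_i$ is within $3r$ of $b_i$.

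Now let $\mathcal A(\mathcal I)=\mathcal B$. Then $0$-robustness is immediate. For the cost we use $C_1,\dots,C_k$, which contain $\mathcal I$. Put $e_i=|C_i\setminus B_i|$, so that $\sum_ie_i\le\tilde m$. Let $\mu_i$ be an optimal center of $B_i$. Since $\Lambda(B_i)\le|B_i|g(r)$, some point of $B_i$ is within $r$ of $\mu_i$. So $d(\mu_i,b_i)\le2r$, and
$$\Lambda(C_i)\le\Lambda(B_i)+e_i\,g(5r).$$

For convex $g$, we claim that $\Lambda(C_i)-\Lambda(B_i)\le e_i\,g(4r)$. Subtracting $g(0)$ from $g$ changes both sides equally, so assume $g(0)=0$. Then $g$ is superadditive.

The claim is clear if all of $C_i$ is within $4r$ of $\mu_i$. Otherwise some dominant ball $S_c$ contains a point farther than $4r$ from $\mu_i$, so all its points are farther than $2r$ from $\mu_i$. Let $q=|S_c\cap B_i|$. By (3), $q+e_i>|B_i|-q$. Thus
$$\Lambda(B_i)\ge q\,g(2r)\ge2q\,g(r)\ge(|B_i|-e_i)g(r).$$
Using $b_i$ as a center for $C_i$, we obtain
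$$\Lambda(C_i)\le|B_i|g(r)+e_i\,g(3r)\le\Lambda(B_i)+e_i\big(g(r)+g(3r)\big)\le\Lambda(B_i)+e_i\,g(4r).$$
Summing over $i$ completes the proof. □

### Separable Clusters Without Centers

Theorem 4 of BH treats clusterings in which every within-cluster distance is smaller than every between-cluster distance by a factor $\sigma\ge1$. Its error bound is always positive. We obtain exact recovery already at $\sigma=1$, without candidate centers or the triangle inequality. Write $\Gamma(x)=\{y\in\mathcal X:d(x,y)\le\delta\}$.

**Theorem 2.** *Let $B_1,\dots,B_k$ partition $\mathcal I\subseteq\mathcal X$ so that two points of $\mathcal I$ share a cluster exactly when their distance is at most $\delta$. Given $k$ and $\delta$, the partition can be recovered in polynomial time if*

*(i) $m<n$, or*

*(ii) an integer $t<n$ is given such that every union $\Gamma(x)\cup\Gamma(y)$, for $x,y\in\mathcal X$, has at most $t$ noise points.*

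Note that with $\delta=2r$ this applies to every $\nu$-structure with $\nu>4r$, wherever its centers lie.

*Proof.* Let $H(x,y)=|\Gamma(x)\triangle\Gamma(y)|$, which satisfies the triangle inequality. Points in different clusters have $H\ge2n$. So for $t<n$, each set $S_{c,t}=\{y:H(c,y)\le t\}$ with $c\in\mathcal X$ is pure.

(i) Points in the same cluster have $H\le m$. For $t=0,1,\dots$, find a locally optimal tuple $S_1,\dots,S_k$ among the sets $S_{c,t}$. Stop as soon as the uncovered set $U$ has $|U|\le t$. At $t=m$, Lemma 2 applies and shows that at least $|\mathcal I|$ points are covered. So we stop at some $t\le m$.

The entries are then pure, and every cluster is met because $|U|<n$. Reorder so that $S_i\subseteq B_i\cup N$. Assign each covered point to one entry containing it. This gives disjoint sets $R_i$ with $R_i\cap\mathcal I=B_i\setminus U$. Label each $x$ by an index maximizing
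$$w_i(x)=|R_i\cap\Gamma(x)|-|R_i\setminus\Gamma(x)|.$$
For $x\in B_i$ and $j\ne i$,
$$w_i(x)-w_j(x)\ge|B_i\setminus U|+|B_j\setminus U|-|R_i\cap N|-|R_j\cap N|\ge2n-|U|-m>0.$$

(ii) Points in the same cluster have $H\le t$. So Lemma 2 applies to the sets $S_{c,t}\cap\Gamma(c)$. Vote as in Definition 1, with $\delta$ in place of $2r$. Then (2) holds with $t$ in place of $m_2$. □

### Euclidean Space

In Euclidean space, condition (b) can be relaxed. Define
$$\nu_k=2r\Big(1+2\cos\frac{2\pi}{3k}\Big).$$
Thus $\nu_2=4r$, $\nu_3\approx5.06r$, and $\nu_k$ increases to $6r$.

**Theorem 3.** *Let $E$ be Euclidean and $\nu>\nu_k$. For every $\mathcal X$, a single partition recovers all $\nu$-structures of $\mathcal X$ that satisfy $m_1<n$. It can be computed in time $|F|^k\,\mathrm{poly}(|\mathcal X|,|F|)$. After the cleaning step, all conclusions of Theorem 1 hold.*

The proof shows that three conflicting structures would form a polygon of the following kind.

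**Lemma 5.** *Let $L\ge6$, and let $(p_t)_{t\in\mathbb Z_L}$ be Euclidean points with $\|p_{t+1}-p_t\|\le2r$ and $\|p_{t+3}-p_t\|\ge\nu$ for all $t$. Then $\nu\le2r(1+2\cos\frac{2\pi}L)$.*

*Proof.* The vectors $u_t=p_{t+1}-p_t$ sum to zero, so their zeroth Fourier coefficient vanishes. Passing from $u_t$ to $u_{t-1}+u_t+u_{t+1}=p_{t+2}-p_{t-1}$ multiplies the $j$th coefficient by $1+2\cos(2\pi j/L)$. For $j\ne0$, this multiplier lies in $[-1,\kappa]$, where $\kappa=1+2\cos(2\pi/L)\ge2$. Parseval's identity gives $L\nu^2\le\kappa^2L(2r)^2$. □

*Proof of Theorem 3.* Call a $\nu$-structure *admissible* if its own parameters satisfy $m_1<n$. Let $\mathcal B$ and $\mathcal B'$ be admissible, with $n\ge n'$, where primes denote the parameters of $\mathcal B'$. Since $\nu>4r$, a cluster of either structure meets at most one cluster of the other. Each $B_i$ lies in a ball and has more than $m_1'$ points, so it meets a cluster of $\mathcal B'$. Intersection therefore defines a perfect matching between the two structures. Matched clusters have centers within $2r$.

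Take three admissible structures, not necessarily distinct. Following the matchings $\mathcal B\to\mathcal B'\to\mathcal B''\to\mathcal B$ permutes the clusters of $\mathcal B$. Suppose this permutation has a cycle of length $\ell$ with $2\le\ell\le k$. List the $3\ell$ centers visited along it. Consecutive centers are within $2r$. Centers three steps apart belong to different clusters of one structure, so they are at least $\nu$ apart. Lemma 5 gives $\nu\le\nu_\ell\le\nu_k$, a contradiction.

So every such permutation is the identity, and intersection is an equivalence relation on the clusters of all admissible structures. If any admissible structure exists, there are $k$ classes, each containing one cluster of each structure. The unions of different classes are disjoint. Take these unions as $Q_1,\dots,Q_k$, and add any remaining points to $Q_1$. This partition recovers every admissible structure.

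Enlarging each $B_i$ to $S_{b_i}$ preserves admissibility, and recovering the enlarged structure recovers the original. So it suffices to enumerate the $|F|^k$ tuples of centers. Finally, Lemma 4 and the rest of the proof of Theorem 1 use only $Q_i\cap\mathcal I=B_i$ and $m_1<n$. □

## 7. Non-robustness Beyond the Thresholds

In this section, we show that no algorithm improves on our thresholds, and that truncation does not reach them.

### Arbitrary Algorithms

Call several structures on one dataset *incompatible* if no clustering recovers them all. Every algorithm fails on at least one of them. Parts (i) and (ii) below are simple, and such obstructions are known (Kushagra et al., 2016; Jana et al., 2023).

**Theorem 4.** *For every $k\ge2$ and $a\ge1$, there are incompatible $\nu$-structures, with centers in the data, of each of the following kinds.*

*(i) On the line, with $\nu=4r$, $n\ge a$ and $m=2$.*

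*(ii) On the line, with any given $\nu>4r$ and $m=n=a$.*

*(iii) With $n=2a+1$ and $m_1\le a+2k$, both in a metric space with $\nu=6r$ and in the plane with $\nu=\nu_k$.*

*Proof.* (i) Scale so that $r=1$. Put $a$ points at each of $\pm2$, and one point at each of $0,\pm1,\pm3$. One structure has a cluster centered at $-1$ containing the points at $-2,-1,0$, and a cluster centered at $3$ containing the points at $2,3$. The other is its mirror image. Recovering both would join $0$ to both $-2$ and $2$, which must be separated. For $k>2$, add distant clusters of size $a$.

(ii) Put $a$ points at each of $k+1$ locations spaced $\nu$ apart. Any $k$ locations form a structure. Recovering all of these requires $k+1$ non-garbage clusters.

(iii) Take a regular $3k$-gon with side $2r$ and vertices $p_t$. Put one point at each vertex and $a$ points at the midpoint of each side. For $j=0,1,2$, structure $j$ has the centers $p_t$ with $t\equiv j\pmod3$. Each cluster consists of its center and the points at the two adjacent midpoints. Any two consecutive midpoints share a cluster in some structure. Recovering all three structures would therefore put all midpoints together, which recovers none.

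In the arc-length metric on the perimeter, the centers of a structure are at least $6r$ apart, and so are its noise midpoints. In the plane, put $\theta=\pi/(3k)$. The centers are at least $2r\sin3\theta/\sin\theta=\nu_k$ apart, and the noise midpoints are at least $\nu_k\cos\theta>2r$ apart. In both cases, a ball with any center contains at most one noise midpoint and at most $2k$ noise vertices. □

**Corollary 1.** *The supremum of those $\eta\ge0$ for which some algorithm recovers every $\nu$-structure with $m_1<\eta n$ is given by the middle column of the table in Section 1. With $m_2$ or $m$ in place of $m_1$, it is given by the last column.*

*Proof.* Theorems 1 and 3 give the algorithms, using $m_2\le\min\{2m_1,m\}$. Theorem 4, with $a\to\infty$, gives the matching limits. □

### The Truncated Paradigm

**Theorem 5.** *Fix $g$. In each case below there is a $\nu$-structure with equal cluster sizes, in a finite metric space, that $RT_\delta(\mathcal A)$ fails to recover for every $\delta\in(0,\infty]$.*

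*(i) Any $\nu\in(4r,8r)$, all sufficiently large $k$, and $m=0$.*

*(ii) Any $\nu>4r$, any $k\ge2$, and $m=n-1$.*

*Proof.* Subtracting $g(0)$ does not change the minimizers, so assume $g(0)=0$. Both spaces are shortest-path metrics on the vertices of a graph.

(i) Let $L=\nu/2-r<3r$. Choose $s\in(r/2,r)$ with $2r+s>L$. Then choose $a$ and $k$ such that
$$a\,g(s)+2g(3r)<(a-1)g(r),\qquad(k-1)\big(g(2r+s)-g(L)\big)>(a+2)g(5r).$$
The cluster $B_i$ is a star with center $b_i$, leaves $y_i,u_{i1},\dots,u_{ia}$, and edges of length $r$. A non-data vertex $w_i$ is joined to each $u_{ij}$ by an edge of length $s$. A non-data hub $h$ is joined to each $y_i$ by an edge of length $L$. Thus $d(b_i,b_j)=\nu$.

Suppose an optimal solution recovers $\mathcal B$. Since $d(y_i,u_{i1})=2r$, we have $\delta>r$. By optimality, the center of $B_i$ minimizes the truncated cost of $B_i$. The vertex $w_i$ has cost at most $a\,g(s)+2g(3r)$. Every other vertex is at distance at least $r$ from at least $a-1$ of the $u_{ij}$, so it costs more. Hence the centers are $w_1,\dots,w_k$, and $\delta>d(y_i,w_i)=2r+s$.

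Now replace $w_1$ by $h$. The cost of $B_1$ rises by at most $(a+2)g(5r)$, while each of $y_2,\dots,y_k$ saves $g(2r+s)-g(L)$. The total cost falls, a contradiction.

(ii) Let $D=\nu+3r$, and take $n\ge3$ with $(n-1)g(r)>g(D)$. Each $B_i$ is a star with center $b_i$ and $n-1$ edges of length $r$. Join every two centers by an edge of length $\nu$. Put $n-1$ noise points at a vertex $z$, joined to every $b_i$ by an edge of length $D$.

Suppose an optimal solution recovers $\mathcal B$. Again $\delta>r$. Placing all centers at $z$ is not optimal, so some center lies in $\mathcal I$. A center at $z$ would then receive no point of $\mathcal I$, so no center is at $z$. With $G=g(\min\{\delta,D\})$, the cost is at least $k(n-1)g(r)+(n-1)G$. The centers $z,b_2,\dots,b_k$ cost at most $(k-1)(n-1)g(r)+nG$, which is smaller. □

Note that part (i) with $\delta=\infty$ gives $\mathcal A(\mathcal I)\ne\mathcal B$. For $g(x)=x^2$, $\rho_1=\rho_2$ and $\nu=7r$, the first inequality of (1) holds. Lemma 3 of BH derives $\mathcal A(\mathcal I)=\mathcal B$ from that inequality, and is used to prove their main theorem. So in general metrics their lemma needs an extra hypothesis. By Lemma 1, $\nu\ge8r$ is enough.

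## 8. Comparing the Two Paradigms

**Corollary 2.** *Under the hypotheses of Theorem 3 of BH, the Voting paradigm recovers $\mathcal B$, with distance bound $3r<\alpha_0$. If also $\nu\ge8r$, all conclusions of Theorem 1 hold. The cost bound is then at most $g(\delta)m$ whenever $g$ is convex or $\nu\ge10r$.*

*Proof.* Since $\rho_2\ge\rho_1$, the first inequality of (1) gives $\nu>6r$ and $\alpha_0>3r$. The second gives $m\,g(\delta)<n\,g(\delta)$, so $m<n$ and Theorem 1 applies. If $\nu\ge8r$, the first inequality also implies the hypothesis of Lemma 1. The cost comparison follows from $\delta\ge\nu/2$. □

**Example 1.** BH illustrate their theorem with $2$-medians on two equal clusters at separation $10r$. There, (1) requires $m<n/5$. Their distance bound is $4r$, and their cost bound is at least $5rm$. Theorem 1 allows any number of noise points, provided no ball contains $n$ of them. Its bounds are $3r$ and $4r\tilde m$. Exact recovery under this noise condition persists at every separation above $6r$, and above $4r$ in Euclidean space, for any ratio of cluster sizes.

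## 9. Concluding Remarks

We determined the tradeoff between separation and background noise for exact recovery of $k$ balls, in both metric and Euclidean spaces. A polynomial-time paradigm attains the metric thresholds, while truncation does not. Two questions remain open. Our Euclidean algorithm for $\nu_k<\nu\le6r$ and $m_1<n$ is polynomial only for fixed $k$. We also have not shown that the constants in the distance and cost bounds are optimal.
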